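\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title[Gaussian processes for intrinsic smoothness]{Gaussian processes on restricted domains for intrinsic smoothness of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian process (GP) models on a restricted domain are often built from a Neumann or graph Laplacian, so that information does not cross barriers. We show that the Neumann condition has a cost. On every bounded domain in $\R^d$ with discrete spectrum, with $m$ uniform inputs and any deterministic tuning, the posterior risk of the heat kernel GP fails to be $o(m^{-3/(3+d)})$ for some linear regression function. Multiplying the covariance by a polynomial kernel removes this obstruction. The key is an approximation inequality that holds for every order $\beta$ of intrinsic smoothness on every open subset of the unit cube, with a constant independent of the set. Suppose that the input density is bounded, that the noise level and a bound on the regression function are known, and that $O(\Lambda^{d_*/2})$ eigenvalues lie below $\Lambda$. Then the clipped posterior, tuned by a penalized marginal likelihood, has risk $O((\log m/m)^{2\beta/(2\beta+d_*)})$. The procedure uses neither $\beta$ nor $d_*$, and for $d\ge2$ the exponent is minimax over this class of domains. We also prove a version for the graph Laplacian on unknown unions of bi-Lipschitz pieces, with barriers logarithmically wider than the spacing of the inputs. Pieces of different dimensions may meet transversally at finitely many points.
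\end{abstract}

\maketitle

\section{Introduction}

We consider the regression model
\begin{equation}\label{model}
y_i=f_0(x_i)+\eta_i,\qquad \eta_i\sim N(0,\sigma^2),\qquad i=1,\dots,m,
\end{equation}
with independent errors and known $\sigma>0$. The inputs are drawn independently from a distribution $P$ on a restricted subset of Euclidean space, and $n$ further inputs may be available without labels. The function $f_0$ is smooth along the domain, but it may take very different values on the two sides of a peninsula or on two adjacent fingers.

Niu et al.\ \cite{niu} address this problem by using the heat kernel of the domain as a GP covariance. Dunson, Wu and Wu \cite{dww} learn such a covariance from the inputs through a graph Laplacian (GL). Their GL-GP predicts well on a spiral, on the surface of a hand, and on two balloons joined by strings. Their contraction theorem concerns a closed manifold and a regression function in the span of finitely many eigenfunctions, and so covers none of these examples. They ask for optimal rates and for a theory on broader classes of sets.

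A square with a slit illustrates the difficulty. Suppose that the derivatives of $f_0$ are bounded off the slit. A Gaussian prior chosen without knowing the position of the slit has worst case squared risk at least of order $m^{-1/2}$. The heat kernel respects the slit, but its eigenfunctions have zero normal derivative along the whole boundary. As a result it cannot improve on $m^{-3/5}$, even for linear functions. We show that the product of the heat kernel and a polynomial kernel attains $m^{-\beta/(\beta+1)}$ for every $\beta>0$.

Several strands of theory are related. Contraction rates for heat kernel priors were obtained in \cite{ckp}, for smoothness classes defined through the Laplacian. These classes include its boundary conditions. Graph priors on closed manifolds are studied in \cite{sy,rr}; the latter covers every smoothness when the manifold and the input density are correspondingly smooth. The higher order results of \cite{gbt} for domains with boundary require $f_0$ to vanish there. Euclidean GPs adapt to the dimension of a general set \cite{twcd}, provided that $f_0$ is uniformly well approximated by ambient smooth functions. This fails at a barrier. Outside the GP literature, unlabelled data are known to give optimal rates on separated clusters \cite{snz} and for Lipschitz functions on manifolds \cite{mjn}, and \cite{plj} studies spline priors on triangulations of an irregular domain. The bias caused by boundary conditions is classical in one dimension \cite{rice}, and it motivated soap film smoothing in the plane \cite{wood}.

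In this article we show that the eigenpairs which these GP methods already compute are enough for intrinsic smoothness of every order. Theorem \ref{thm:approx} is an approximation inequality that requires nothing of the boundary. Theorem \ref{thm:rate} turns it into an adaptive risk bound on every domain with discrete Neumann spectrum. It also shows that the worst case exponent is set by the growth of the eigenvalues, and may be worse than the dimension suggests. Theorem \ref{thm:sat} gives the two lower bounds above, for deterministic tuning. Theorem \ref{thm:graph} treats the graph of \cite{dww} with a finite sample, on a class of unknown sets that includes their three geometries. Proofs are in the appendices.

Some ingredients are old. Polynomials with GP coefficients go back to \cite{ohagan}. Averaging local polynomials to raise the order of an approximation is the idea of \cite{kp} and of the partition of unity method \cite{mb}. Our passage from a resolvent to a spectral cutoff resembles the commutator method of \cite{jn}. The statistical upper bounds adapt the information inequality of \cite{zhang} and the leave-one-out argument of \cite{mr}. To our knowledge, the four theorems are new.

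\section{Graph based Gaussian processes with a polynomial factor}

\subsection{Heat kernel and graph covariances}

When the domain is known, it is a nonempty open set $\Omega\subset(0,1)^d$, and we put $D=d$ and $N=m$. Let $\nu$ be normalized Lebesgue measure on $\Omega$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The Neumann Laplacian $L\ge0$ is the operator of the form $\langle\nabla u,\nabla v\rangle$ on $H^1(\Omega)$. Here $H^k(\Omega)$ consists of the functions whose weak derivatives \emph{in} $\Omega$ up to order $k$ are square integrable. Such functions may jump across a slit. If $L$ has compact resolvent, we write $(\lambda_i,\phi_i)_{i\ge0}$ for its eigenpairs in increasing order, with the $\phi_i$ orthonormal.

When the domain is an unknown compact set $S\subset[0,1]^D$, we use all $N=m+n$ inputs as the vertices of a graph. Following \cite{dww}, set
\[
G(x,x')=e^{-|x-x'|^2/4\epsilon^2},\qquad q(x)=\sum_{x'}G(x,x'),\qquad W(x,x')=\frac{G(x,x')}{q(x)q(x')},
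\]
and let $\pi(x)=\sum_{x'}W(x,x')$ and $A(x,x')=W(x,x')/\pi(x)$. The stochastic matrix $A$ is self-adjoint in $\ell^2(\pi)$. Its spectrum lies in $[0,1]$, because $G$ is positive semidefinite. Now $(\lambda_i,\phi_i)$ denote the eigenpairs of $L=(I-A)/\epsilon^2$, with the $\phi_i$ orthogonal in $\ell^2(\pi)$ and scaled so that $\sum_x\phi_i(x)^2=N$. The vertices are put in random order before the eigenvectors are chosen, so that this choice does not depend on which inputs are labelled.

In both cases $E_\Lambda$ is the spectral subspace of $L$ for $[0,\Lambda]$, $\cN(\Lambda)=\dim E_\Lambda$, and
\[
\mathsf H_{K,t}(x,x')=\sum_{i<K}e^{-\lambda_it}\phi_i(x)\phi_i(x').
\]
On the graph, this is the GL-GP covariance.

\subsection{The polynomial factor}

For an integer $k\ge0$ and an amplitude $a>0$, we propose the covariance
\begin{equation}\label{cov}
\mathsf C_\theta(x,x')=a\,(1+x\cdot x')^k\,\mathsf H_{K,t}(x,x').
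\end{equation}
The parameter $\theta$ consists of $(k,K,a,t)$, together with $\epsilon$ on the graph. No new eigenproblem is needed, and $k=0$, $a=1$ gives the original covariance. Write $(1+x\cdot x')^k=\sum_{|\alpha|\le k}w_\alpha x^\alpha x'^\alpha$, where $w_\alpha\ge1$. The prior $\Pi_\theta$ is the law of
\begin{equation}\label{features}
f=\sum_{|\alpha|\le k}\sum_{i<K}\xi_{\alpha i}\psi_{\alpha i},\qquad
\psi_{\alpha i}(x)=(a w_\alpha e^{-\lambda_it})^{1/2}x^\alpha\phi_i(x),
\end{equation}
with independent standard normal $\xi_{\alpha i}$. The number of terms is $p_\theta=K\binom{D+k}{k}$.

\subsection{Choice of parameters}

Let $\Theta$ be the grid on which $0\le k\le N$, $1\le K\le N$, and the other parameters are integer powers of $2$ in $[N^{-4},N^4]$. We choose $\hat\theta\in\Theta$ to maximize the log marginal likelihood minus $p_\theta$.

For a fixed prior $\Pi$, the posterior risk is
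\[
\cR_m(\Pi,f_0)=\E\int\|f-f_0\|^2_{L^2(P)}\,d\Pi(f\mid y).
\]
For the tuned prior, we assume a known bound $|f_0|\le B$ and clip the draws to $[f]=\max(-B,\min(f,B))$. We put
\[
\widehat\cR_m(f_0)=\E\int\|[f]-f_0\|^2_{L^2(P)}\,d\Pi_{\hat\theta}(f\mid y).
\]
On the graph, the squared norm is replaced by the mean square over the $N$ inputs. By Jensen's inequality, each quantity bounds the mean squared error of the corresponding posterior mean.

\section{Theory}

\subsection{Approximation on an arbitrary open set}

\begin{definition}
For $\beta>0$, let $k=\lceil\beta\rceil-1$ and
\[
\|f\|_\beta=\sum_{|\alpha|\le k}\|\partial^\alpha f\|+\sum_{|\alpha|=k}\ \sup_{0<h\le1}h^{k-\beta}\inf_{v\in H^1(\Omega)}\big(\|\partial^\alpha f-v\|+h\|\nabla v\|\big).
\]
\end{definition}

For integer $\beta$, this norm is finite on $H^\beta(\Omega)$. It is also finite on the intrinsic H\"older class. In that class the derivatives up to order $k$ are bounded, and those of order $k$ are $(\beta-k)$-H\"older for the shortest path distance $d_\Omega$. Indeed, if $g=\partial^\alpha f$ has H\"older constant $B$, then $v(x)=\inf_{x'}\{g(x')+Bh^{\beta-k-1}d_\Omega(x,x')\}$ satisfies $|g-v|\le Bh^{\beta-k}$ and $h|\nabla v|\le Bh^{\beta-k}$. No boundary condition and no extension beyond $\Omega$ is required of $f$.

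\begin{theorem}\label{thm:approx}
Let $\Omega\subset(0,1)^d$ be any nonempty open set. Let $\beta>0$, $k=\lceil\beta\rceil-1$ and $\Lambda\ge1$. If $\|f\|_\beta<\infty$, there are $u_\alpha\in E_\Lambda$, $|\alpha|\le k$, such that
\[
\Big\|f-\sum_{|\alpha|\le k}x^\alpha u_\alpha\Big\|\le C\Lambda^{-\beta/2}\|f\|_\beta,\qquad \|u_\alpha\|\le C\|f\|_\beta .
\]
The constant $C$ depends only on $d$ and $k$.
\end{theorem}

The idea is to smooth the Taylor polynomials of $f$, and only then to evaluate them. An average of the \emph{values} of $f$ is accurate to high order only if the averaging kernel has vanishing moments, and a boundary destroys those. An average of Taylor polynomials needs only a localized kernel.

\subsection{Posterior risk on a known domain}

\begin{assumption}\label{as:domain}
The set $\Omega\subset(0,1)^d$ is open and connected, $L$ has compact resolvent, and $P$ has density at most $\Gamma$ with respect to $\nu$.
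\end{assumption}

Let $\mathcal F^\beta(\Omega)=\{f:\|f\|_\beta\le B,\ |f|\le B\}$. For a real $d_*\ge d$, consider the condition
\begin{equation}\label{weyl}
\cN(\Lambda)\le\Gamma\Lambda^{d_*/2}\quad\text{for all }\Lambda\ge1 .
\end{equation}

\begin{theorem}\label{thm:rate}
Let $\beta>0$ and $m\ge3$. The constants $C,c>0$ below depend only on $d,d_*,\beta,B,\Gamma,\sigma$.

\textup{(a)} Under Assumption \ref{as:domain}, every $f_0\in\mathcal F^\beta(\Omega)$ satisfies
\[
\widehat\cR_m(f_0)\le C\inf_{1\le\Lambda\le m^3}\Big\{\Lambda^{-\beta}+\frac{\cN(\Lambda)\log m}{m}\Big\}.
\]
In particular, \eqref{weyl} implies $\widehat\cR_m(f_0)\le C(\log m/m)^{2\beta/(2\beta+d_*)}$.

\textup{(b)} Let $d_*\ge d\ge2$, and let $\Gamma$ be large enough in terms of $d$ and $d_*$. For each $m$ there is a domain satisfying Assumption \ref{as:domain} with $P=\nu$, and satisfying \eqref{weyl}, on which every estimator $\hat f$ has
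\[
\sup_{f_0\in\mathcal F^\beta(\Omega)}\E\|\hat f-f_0\|^2\ge c\,m^{-2\beta/(2\beta+d_*)} .
\]

\textup{(c)} In addition to Assumption \ref{as:domain}, suppose that
\begin{equation}\label{heat}
\sum_ie^{-\lambda_it}\phi_i(x)^2\le\Gamma t^{-d/2}\quad\text{for }x\in\Omega,\ 0<t\le1 .
\end{equation}
Take $k=\lceil\beta\rceil-1$, $t=m^{-2/(2\beta+d)}$, $a=t^{d/2}$ and $K=\cN(1/t)$. Then $\cR_m(\Pi_\theta,f_0)\le Cm^{-2\beta/(2\beta+d)}$ whenever $\|f_0\|_\beta\le B$.
\end{theorem}

\begin{remark}
Condition \eqref{heat} follows from the Nash inequality on $H^1(\Omega)$ \cite[Section 2.4]{davies}. It therefore holds for domains that are finite unions of Lipschitz domains up to a null set. By \cite{boj}, it also holds for all John domains, such as the interior of the Koch snowflake. It implies \eqref{weyl} with $d_*=d$ and constant $e\Gamma$. For $P=\nu$, the rate in (c) is minimax, by the classical lower bound \cite{stone} applied in a ball inside $\Omega$.
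\end{remark}

\subsection{Limits of covariances without the product structure}

Call a prior \emph{spectral} if it is the law of $\sum_i\sqrt{c_i}\,\xi_i\phi_i$, with independent standard normal $\xi_i$ and a summable sequence $c_0\ge c_1\ge\dots\ge0$. This includes the heat kernel with any amplitude, time and truncation. It also includes Mat\'ern priors with Neumann conditions. Let $\cR^*_m(f_0)$ be the infimum of $\cR_m(\Pi,f_0)$ over spectral priors. The tuning may thus depend on $m$ and on $f_0$.

\begin{theorem}\label{thm:sat}
\textup{(a)} Under Assumption \ref{as:domain} with $P=\nu$, at least one of the $d$ coordinate functions $f_0$ satisfies
\[
\limsup_{m\to\infty}m^{3/(3+d)}\,\cR_m^*(f_0)>0 .
\]
More generally, let $0<\kappa\le1$, and suppose that the volume of $\Omega\triangle(\Omega+z)$ is not $o(|z|^\kappa)$ as $z\to0$. Then the same holds with the exponent $(2+\kappa)/(2+\kappa+d)$.

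\textup{(b)} Let $d\ge2$, let $P$ be uniform on $(0,1)^d$, and fix $0\ne\chi\in C_c^\infty(0,1/2)$. For $1/4\le s\le3/4$, put
\[
\Omega_s=(0,1)^d\setminus\{x^{(1)}=s,\ x^{(2)}\le1/2\},\qquad f_s(x)=\chi(x^{(2)})1\{x^{(1)}>s\},
\]
where $x^{(j)}$ is the $j$th coordinate. Every centred Gaussian prior $\Pi$ on $L^2(P)$ has $\sup_s\cR_m(\Pi,f_s)\ge cm^{-1/2}$, with $c>0$ depending only on $\chi$ and $\sigma$.
\end{theorem}

By (a), spectral priors cannot exploit smoothness beyond $3/2$, and a rough coastline lowers this limit to $1+\kappa/2$. In (b), the norms $\|f_s\|_\beta$ on $\Omega_s$ are bounded in $s$ for every $\beta$, and \eqref{heat} holds uniformly in $s$. Hence the covariance \eqref{cov} of $\Omega_s$ attains $m^{-2\beta/(2\beta+d)}$ for every $\beta$, both at $f_s$ and at the coordinate functions.

\subsection{Posterior risk on an unknown set}

A finite sample reveals only gaps of positive width, so we define smoothness at a resolution $\delta>0$. Let $\rho_\delta(x,x')\in[0,\infty]$ be the infimum of the lengths of chains from $x$ to $x'$ in $S$ with Euclidean steps at most $\delta$. Such chains cannot cross a gap wider than $\delta$.

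\begin{definition}
The class $\mathcal F^\beta(S,\delta)$ consists of the measurable $f$ with $|f|\le B$ and the following property. For each $z\in S$ there is a polynomial $Q_z$ of degree at most $\lceil\beta\rceil-1$, with coefficients bounded by $B$, such that
\[
|f(x)-Q_z(x)|\le B\rho_\delta(x,z)^\beta\quad\text{for all }x\in S .
\]
\end{definition}

Restrictions of ambient H\"older functions have this property for every $\delta$. The class grows as $\delta$ decreases, and it allows jumps of fixed size across gaps wider than $\delta$.

\begin{assumption}\label{as:pieces}
We have $P=P_1+\dots+P_J$ and $S=S_1\cup\dots\cup S_J$. Each $S_j$ is the image of $[0,1]^{d_j}$, $1\le d_j\le d$, under a $\Gamma$-bi-Lipschitz map. Under this map, $P_j$ is the image of a measure with density in $[1/\Gamma,\Gamma]$. There is a nonempty set $Z$ of at most $J$ points such that $\dist(x,S_i)\ge\dist(x,Z)/\Gamma$ whenever $x\in S_j$ and $d_i<d_j$.
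\end{assumption}

Pieces of equal dimension may overlap, cross or come arbitrarily close. The densities need not be continuous. The spiral and the hand of \cite{dww} are sets of this kind. So are their two balloons, with $Z$ the two points where the strings are attached.

\begin{theorem}\label{thm:graph}
Let $\beta>0$, $d\ge1$, $m\ge3$, $n\ge0$ and $\gamma=(m^{-1}\log^{2d+1}N)^{1/(2\beta+d)}$. Suppose that one of the following holds.

\textup{(i)} Assumption \ref{as:pieces} is satisfied, and $\delta\ge N^{-1/d}\log^2N$.

\textup{(ii)} For each $0<r\le1$, the set $S$ is covered by $\Gamma r^{-d}$ sets of diameter at most $r$. The distribution $P$ on $S$ is arbitrary, and $\delta\ge\gamma$.

Then the graph procedure satisfies $\widehat\cR_m(f_0)\le C\gamma^{2\beta}$ for every $f_0\in\mathcal F^\beta(S,\delta)$. The constant depends only on $D,d,\beta,B,\Gamma,\sigma$, and on $J$ in case \textup{(i)}.
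\end{theorem}

The procedure uses none of $\beta$, $d$ and $\delta$. If $N$ is at most a power of $m$, the bound is the classical rate $m^{-2\beta/(2\beta+d)}$ up to logarithms. Case (i) shows what the unlabelled inputs contribute: the labels determine the rate, while the total sample size determines how narrow a barrier can be respected.

\section{Discussion}

A Laplacian is good at deciding which points should share information, but by itself it has a limited order of approximation near a boundary. In \eqref{cov}, the Laplacian does the first task and the polynomial factor supplies the order. For this reason our proofs need no convergence of eigenvectors, no eigengaps and no smoothness of the boundary.

Several questions remain. Theorem \ref{thm:sat} concerns the posterior risk with deterministic tuning. Its first part is about the Neumann Laplacian, and we have not proved saturation for the GL-GP at a positive bandwidth. Theorem \ref{thm:rate}(b) gives optimality over a class of domains, and an individual domain with $d_*>d$ may allow a faster rate. The factor $\binom{D+k}{k}$ is harmless in spatial applications, but costly when $D$ is large. Finally, we have not studied the procedure numerically.

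\begin{thebibliography}{99}
\bibitem{boj} B. Bojarski. Remarks on Sobolev imbedding inequalities. In \emph{Complex Analysis, Joensuu 1987}, Lecture Notes in Math. 1351, Springer, 1988.
\bibitem{carne} T. K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} 109, 1985.
\bibitem{ckp} I. Castillo, G. Kerkyacharian and D. Picard. Thomas Bayes' walk on manifolds. \emph{Probab. Theory Related Fields} 158, 2014.
\bibitem{davies} E. B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{dww} D. B. Dunson, H.-T. Wu and N. Wu. Graph based Gaussian processes on restricted domains. \emph{J. R. Stat. Soc. B} 84, 2022. arXiv:2010.07242.
\bibitem{gbt} A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
\bibitem{hoeff} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
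\bibitem{jn} A. Jensen and S. Nakamura. Mapping properties of functions of Schr\"odinger operators between $L^p$-spaces and Besov spaces. \emph{Adv. Stud. Pure Math.} 23, 1994.
\bibitem{kp} G. Kirov and L. Popova. A generalization of the linear positive operators. \emph{Math. Balkanica} 7, 1993.
\bibitem{mb} J. M. Melenk and I. Babu\v{s}ka. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.} 139, 1996.
\bibitem{mjn} A. Moscovich, A. Jaffe and B. Nadler. Minimax-optimal semi-supervised regression on unknown manifolds. arXiv:1611.02221.
\bibitem{mr} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360, 2022.
\bibitem{niu} M. Niu, P. Cheung, L. Lin, Z. Dai, N. Lawrence and D. Dunson. Intrinsic Gaussian processes on complex constrained domains. \emph{J. R. Stat. Soc. B} 81, 2019.
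\bibitem{ohagan} A. O'Hagan. Curve fitting and optimal design for prediction. \emph{J. R. Stat. Soc. B} 40, 1978.
\bibitem{plj} S. Pyeon, S. Lim and S. Jeong. Bayesian triangulation splines: spatial adaptation on irregular domains. arXiv:2606.12296.
\bibitem{rice} J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11, 1983.
\bibitem{rr} P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.
\bibitem{sy} D. Sanz-Alonso and R. Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. arXiv:2008.11809.
\bibitem{snz} A. Singh, R. Nowak and X. Zhu. Unlabeled data: now it helps, now it doesn't. \emph{Adv. Neural Inf. Process. Syst.} 21, 2008.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
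\bibitem{twcd} T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wood} S. N. Wood, M. V. Bravington and S. L. Hedley. Soap film smoothing. \emph{J. R. Stat. Soc. B} 70, 2008.
\bibitem{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:approx}}

In this section, constants depend only on $d$ and $k$. Put $h=\Lambda^{-1/2}$ and $R=(1+h^2L)^{-1}$.

\emph{Step 1: the vector of derivatives.} Let $v_\alpha=\partial^\alpha f$ for $|\alpha|<k$, and $v_\alpha=R\,\partial^\alpha f$ for $|\alpha|=k$. Then $v_\alpha\in H^1(\Omega)$ and $\|v_\alpha\|\le\|f\|_\beta$. Since $Rg$ minimizes $\|g-v\|^2+h^2\|\nabla v\|^2$ over $v\in H^1(\Omega)$,
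\begin{equation}\label{top}
\|\partial^\alpha f-v_\alpha\|+h\|\nabla v_\alpha\|\le\sqrt2\,h^{\beta-k}\|f\|_\beta\qquad(|\alpha|=k).
\end{equation}
We work with vector valued functions $X=(X_\alpha)_{|\alpha|\le k}$, and call $|\alpha|$ the \emph{level} of a component. The operator $R$ acts on each component. Define matrices $T_j$ by $(T_jX)_\alpha=X_{\alpha+e_j}$ for $|\alpha|<k$, and $(T_jX)_\alpha=0$ for $|\alpha|=k$. They commute. They also lower levels: a vector supported on levels at most $\ell$ is sent to one supported on levels at most $\ell-1$.

Let $\mathcal D_j=h\partial_j-T_j$ and $F_\alpha=h^{|\alpha|}v_\alpha$. The component $(\mathcal D_jF)_\alpha$ vanishes for $|\alpha|<k-1$. It equals $h^k(\partial^{\alpha+e_j}f-v_{\alpha+e_j})$ for $|\alpha|=k-1$, and $h^{k+1}\partial_jv_\alpha$ for $|\alpha|=k$. By \eqref{top},
\begin{equation}\label{DF}
\|\mathcal D_jF\|\le Ch^\beta\|f\|_\beta .
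\end{equation}

\emph{Step 2: a conjugated resolvent.} Let $U(x)=\exp(h^{-1}\sum_jx^{(j)}T_j)$. Both $U$ and $U^{-1}$ are polynomial in $x$, so they act boundedly on $L^2$ and on $H^1$. Their norms depend on $h$ and will not be used. We have
\begin{equation}\label{U}
h\partial_j(U^{-1}X)=U^{-1}\mathcal D_jX,\qquad (UX)_0=\sum_\alpha\frac{x^\alpha X_\alpha}{h^{|\alpha|}\alpha!}.
\end{equation}
Put $\tilde R=URU^{-1}$ and
\[
\mathfrak b(X,\Phi)=\langle X,\Phi\rangle+\sum_j\langle\mathcal D_jX,\ h\partial_j\Phi+T_j^\top\Phi\rangle .
\]
For $Y\in L^2$ and $\Phi\in H^1$, test the weak equation for $RU^{-1}Y$ against $U^\top\Phi$. By \eqref{U}, this gives
\begin{equation}\label{weak}
\mathfrak b(\tilde RY,\Phi)=\langle Y,\Phi\rangle .
\end{equation}

Write $\|X\|_h^2=\|X\|^2+h^2\|\nabla X\|^2$, and let $X^{[\ell]}$ be the part of $X$ on level $\ell$. Every term of $\mathfrak b$ that contains some $T_j$ pairs a component of $\Phi$ with a component of $X$ of strictly higher level. Hence
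\[
\|X^{[\ell]}\|_h^2\le|\mathfrak b(X,X^{[\ell]})|+C\|X^{[\ell]}\|_h\sum_{\ell'>\ell}\|X^{[\ell']}\|_h .
\]
Descending induction from $\ell=k$ shows that, for $X\in H^1$,
\[
\|X\|_h\le C\sup_{\|\Phi\|_h\le1}|\mathfrak b(X,\Phi)| .
\]
We apply this twice. With \eqref{weak}, it gives $\|\tilde R\|_{L^2\to L^2}\le C$. Also by \eqref{weak}, $\mathfrak b(F-\tilde RF,\Phi)=\sum_j\langle\mathcal D_jF,h\partial_j\Phi+T_j^\top\Phi\rangle$. So \eqref{DF} gives
\begin{equation}\label{resid}
\|F-\tilde RF\|\le Ch^\beta\|f\|_\beta .
\end{equation}

\emph{Step 3: a spectral cutoff.} The operator $\tilde R-R$ has norm at most $C$. It lowers levels, because $U-I$ and $U^{-1}-I$ do. The unitary operators $e^{isR}$ preserve levels. Therefore the Dyson expansion of $e^{is\tilde R}$ about $e^{isR}$ has no terms of order above $k$, and $\|e^{is\tilde R}\|\le C(1+|s|)^k$.

Fix a real $\zeta\in C_c^\infty(\R)$ with $\zeta(r)=1/(1-r)$ on $[0,1/2]$, and write $\zeta(r)=\int\hat\zeta(s)e^{isr}ds$. Then
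\[
U\zeta(R)U^{-1}=\int\hat\zeta(s)e^{is\tilde R}\,ds
\]
has norm at most $C$. The function $\varphi(r)=1-(1-r)\zeta(r)$ vanishes on $[0,1/2]$, so $\varphi(R)$ maps into $E_\Lambda$. By \eqref{resid},
\[
\|F-U\varphi(R)U^{-1}F\|=\|U\zeta(R)U^{-1}(F-\tilde RF)\|\le Ch^\beta\|f\|_\beta .
\]

Now take the component $\alpha=0$. We have $F_0=f$ if $k\ge1$, while \eqref{top} bounds $\|F_0-f\|$ if $k=0$. By \eqref{U}, the first claim holds with
\[
u_\alpha=\varphi(R)\frac{(U^{-1}F)_\alpha}{h^{|\alpha|}\alpha!}=\varphi(R)\sum_{|\alpha'|\le k-|\alpha|}\frac{(-x)^{\alpha'}v_{\alpha+\alpha'}}{\alpha!\,\alpha'!} .
\]
The last expression gives $\|u_\alpha\|\le C\|f\|_\beta$. \qed

\section{Proof of Theorem \ref{thm:rate}}

For the features \eqref{features} and $b\in\R^{p_\theta}$, write $g_b=\sum b_{\alpha i}\psi_{\alpha i}$. Let $\tau_\theta=\int\mathsf C_\theta(x,x)\,dP$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$.

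\begin{lemma}\label{lem:select}
Let the priors $\Pi_\theta$ be fixed and $|f_0|\le B$. Suppose that the labelled inputs are either independent with law $P$, or sampled without replacement from a finite set with uniform measure $P$. Then, for all $\theta\in\Theta$ and $b\in\R^{p_\theta}$,
\[
\widehat\cR_m(f_0)\le C(B,\sigma)\Big\{\|g_b-f_0\|_P^2+\frac{|b|^2+p_\theta\log(2+m\tau_\theta)+\log|\Theta|}{m}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i=(f-f_0)(x_i)$. The log likelihood ratio is $\mathcal L(f)=\sum_i(2\eta_i\Delta_i-\Delta_i^2)/2\sigma^2$. Put $M_\theta=\log\int e^{\mathcal L}d\Pi_\theta$, so that $\hat\theta$ maximizes $M_\theta-p_\theta$. Write $l(f)=\|[f]-f_0\|_P^2$.

Given the inputs, $\E e^{\mathcal L/2}=\exp(-\sum_i\Delta_i^2/8\sigma^2)$. Since $|[f]-f_0|\le\min(|f-f_0|,2B)$, there is $c=c(B,\sigma)>0$ such that $\E e^{\mathcal L(f)/2}\le e^{-cm\,l(f)}$. This also holds without replacement, because that scheme does not increase the expectation of a convex function of the sample sum \cite[Theorem 4]{hoeff}. Hence
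\[
Y_1=\sum_\theta\int e^{\mathcal L/2+cm\,l}\,d\Pi_\theta\quad\text{satisfies}\quad\E Y_1\le|\Theta| .
\]
On the support of $\Pi_\theta$, the vector $\Delta$ lies in a subspace of dimension at most $p_\theta+1$, which does not depend on $\eta$. Let $\sigma^2X_\theta$ be the squared length of the projection of $\eta$ on it. Then $\mathcal L\le X_\theta/2$ on that support, and $\E e^{X_\theta/4}\le2^{(p_\theta+1)/2}\le e^{p_\theta}$. So $Y_2=\sum_\theta e^{X_\theta/4-p_\theta}$ also has $\E Y_2\le|\Theta|$.

Let $\hat\Pi$ be the selected posterior. Its Kullback--Leibler divergence from $\Pi_{\hat\theta}$ is $\int\mathcal L\,d\hat\Pi-M_{\hat\theta}$. We use the inequality $\int H\,d\mu\le\mathrm{KL}(\mu\|\Pi)+\log\int e^Hd\Pi$ with $H=\mathcal L/2+cm\,l$. It gives
\[
cm\int l\,d\hat\Pi\le\log Y_1+\frac12\int\mathcal L\,d\hat\Pi-M_{\hat\theta}
\le\log(Y_1Y_2)+p_{\hat\theta}-M_{\hat\theta}\le\log(Y_1Y_2)+p_\theta-M_\theta .
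\]
Next apply the same inequality to the coefficients $\xi$, with $H=\mathcal L$ and $\mu=N(b,(1+m\tau_\theta)^{-1}I)$. This yields
\[
-\E M_\theta\le\frac{m\|g_b-f_0\|_P^2+1}{2\sigma^2}+\frac{|b|^2+p_\theta\log(1+m\tau_\theta)}2 .
\]
Take expectations in the previous display, and use $\E\log Y_j\le\log|\Theta|$.
\end{proof}

We record two leave-one-out identities, valid for any covariance $\mathsf C$. Let $\bar f_m$ be the posterior mean formula applied to the noiseless responses $f_0(x_1),\dots,f_0(x_m)$. Let $r=f_0-\bar f_m$, and let $v(x)$ be the posterior variance. Draw one more input $x_{m+1}$. Let $\Sigma$ be the prior covariance matrix of the $m+1$ inputs, $\mathsf M=(\Sigma+\sigma^2I)^{-1}$, and $z=(f_0(x_j))_{j\le m+1}$. Block inversion gives
\begin{equation}\label{loo}
\mathsf M_{m+1,m+1}=\frac1{\sigma^2+v(x_{m+1})},\qquad(\mathsf Mz)_{m+1}=\frac{r(x_{m+1})}{\sigma^2+v(x_{m+1})}.
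\end{equation}

\begin{lemma}\label{lem:loo}
If the inputs are independent and $\sup_x\mathsf C_\theta(x,x)\le C_0$, then for every $b$,
\[
\cR_m(\Pi_\theta,f_0)\le C(C_0,\sigma)\big\{\|g_b-f_0\|_P^2+(|b|^2+p_\theta)/m\big\}.
\]
\end{lemma}

\begin{proof}
The variance of the posterior mean at $x$ due to the noise is at most $v(x)$. Hence $\cR_m\le\E r(x_{m+1})^2+2\E v(x_{m+1})$. By \eqref{loo}, exchangeability and $v\le C_0$,
\[
\E r(x_{m+1})^2\le\frac{(\sigma^2+C_0)^2}{m+1}\E|\mathsf Mz|^2,\qquad
\E v(x_{m+1})\le\frac{\sigma^2+C_0}{m+1}\E\operatorname{tr}(I-\sigma^2\mathsf M).
\]
The trace is at most the rank of $\Sigma$, and so at most $p_\theta$. Finally,
\[
\sigma^2|\mathsf Mz|^2\le z^\top\mathsf Mz=\min_{b'}\Big\{\sigma^{-2}\sum_j(g_{b'}-f_0)(x_j)^2+|b'|^2\Big\}.
\]
Take $b'=b$ and then expectations.
\end{proof}

\textbf{Proof of (a) and (c).} Let $k=\lceil\beta\rceil-1$, $K=\cN(\Lambda)$ and $t\le1/\Lambda$. Expand the $u_\alpha$ of Theorem \ref{thm:approx} in the $\phi_i$. This gives $b$ with
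\[
\|g_b-f_0\|_P^2\le C\Lambda^{-\beta},\qquad|b|^2\le\frac ea\sum_\alpha\|u_\alpha\|^2\le\frac Ca .
\]
For (a), we may assume $K\le m$ and $k\le m$, since otherwise the claim follows from $\widehat\cR_m\le4B^2$. Take $a=1$, and let $t$ be a power of $2$ in $[1/(2\Lambda),1/\Lambda]$. Then $\theta\in\Theta$, $p_\theta\le CK$, $\tau_\theta\le Cm$ and $\log|\Theta|\le C\log m$. Lemma \ref{lem:select} gives the bound. Under \eqref{weyl}, choose $\Lambda=(m/\log m)^{2/(2\beta+d_*)}$.

For (c), take $\Lambda=1/t$. By \eqref{heat}, $K\le e\Gamma t^{-d/2}$ and $\mathsf C_\theta(x,x)\le(1+d)^k\Gamma$. Lemma \ref{lem:loo} gives $\cR_m\le C(t^\beta+t^{-d/2}/m)$. \qed

\textbf{Proof of (b).} Choose powers of $2$ with $w\le h\le1/2$, $h\asymp m^{-1/(2\beta+d_*)}$ and $w\asymp h^{d_*-d+1}$. Let
\[
\Omega=(0,1)^d\setminus\{x:\ x^{(1)}\in w\mathbb Z,\ \ x^{(2)}\in[0,h]+2h\mathbb Z\}.
\]
Layers of height $h$ that are cut by parallel slits alternate with free layers. The set is open and connected.

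We first check \eqref{weyl}. For dyadic $s\le1$, we partition $\Omega$, up to a null set, into at most $Cs^{-d_*}$ pieces with the following property: on each piece, $\int u^2\le Cs^2\int|\nabla u|^2$ whenever $u$ has mean zero there.

If $s\le h$, use dyadic boxes with side $\min(s,w)$ in the first direction and $s$ in the others. Their interiors contain no slit, and their number is $s^{1-d}\max(1/s,1/w)\le Cs^{-d_*}$.

If $s\ge2h$, use the dyadic cubes of side $s$, intersected with $\Omega$. In such a cube, let $\bar u(x^{(1)})$ be the average of $u$ over the half of the cross section that lies in free layers. Almost every cross section is a full cube of dimension $d-1$, so $\int(u-\bar u)^2\le Cs^2\int|\nabla u|^2$. Since the free layers have no slits, $\bar u\in H^1$ and $\int|\bar u'|^2\le2\int|\partial_1u|^2$, with both integrals over the cube. The one dimensional Poincar\'e inequality then gives the property.

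Take $s$ to be a small multiple of $\Lambda^{-1/2}$. The min--max principle gives \eqref{weyl}, and with it the compactness of the resolvent.

Now cut the regions between consecutive slits into boxes with sides $w,h,\dots,h$. There are $M\asymp h^{-d_*}$ of them. On box $j$, let $b_j$ be $c_1h^\beta$ times a fixed smooth bump in $(x^{(2)},\dots,x^{(d)})$, rescaled to width $h$ and compactly supported in the cross section. Let $b_j=0$ elsewhere. It jumps only across slits, so it is smooth in $\Omega$.

Every sum $f=\sum_j\omega_jb_j$ with $\omega\in\{0,1\}^M$ satisfies $|\partial^\alpha f|\le Cc_1h^{\beta-|\alpha|}$ for $|\alpha|\le k+1$. In the definition of $\|f\|_\beta$, take $v=\partial^\alpha f$ at scales below $h$ and $v=0$ at the other scales. This shows that $f\in\mathcal F^\beta(\Omega)$ for small $c_1$. The $b_j$ are orthogonal, with $\|b_j\|^2\asymp c_1^2h^{2\beta+d_*}\asymp c_1^2/m$. So changing one $\omega_j$ changes the law of the data by a Kullback--Leibler divergence of at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{tsy} bounds the minimax risk below by $cM/m\asymp h^{2\beta}$. \qed

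\section{Proof of Theorem \ref{thm:sat}}

\begin{lemma}\label{lem:lower}
Let $\Pi$ be the law of $\sum_i\sqrt{c_i}\,\xi_i\phi_i$, where the $\phi_i$ are any orthonormal functions in $L^2(P)$ and $\sum c_i<\infty$. Let $V=\operatorname{span}\{\phi_i:c_i>\sigma^2/(m+1)\}$ and $\cR=\cR_m(\Pi,f_0)$. Then
\[
\dim V\le(2m+1)\cR/\sigma^2,\qquad\dist(f_0,V)\le2\sqrt\cR+\cR/(2\sigma).
\]
\end{lemma}

\begin{proof}
The posterior variance of $\sqrt{c_i}\,\xi_i$ is at least its conditional variance given the data and the other coefficients. The latter is $(c_i^{-1}+\sigma^{-2}\sum_j\phi_i(x_j)^2)^{-1}$. By Jensen's inequality, its mean is at least $\sigma^2/(2m+1)$ when $\phi_i\in V$. This proves the first bound.

For the second bound, use the notation of \eqref{loo}. Both $\E\|r\|_P^2$ and $\E\int v\,dP$ are at most $\cR$. Let $\mathsf C_m$ be the posterior covariance after $m$ observations, and write $x'=x_{m+1}$. Then
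\[
\bar f_{m+1}-\bar f_m=\frac{\mathsf C_m(\cdot,x')\,r(x')}{\sigma^2+v(x')} .
\]
We have $\mathsf C_m(x,x')^2\le v(x)v(x')$ and $\sqrt v/(\sigma^2+v)\le1/(2\sigma)$. The Cauchy--Schwarz inequality therefore gives $\E\|\bar f_{m+1}-\bar f_m\|_P\le\cR/(2\sigma)$. Hence
\[
\|f_0-\E\bar f_{m+1}\|_P\le\sqrt\cR+\cR/(2\sigma).
\]
On the other hand, $\bar f_{m+1}=\sum_j(\mathsf Mz)_j\mathsf C(\cdot,x_j)$. By exchangeability and \eqref{loo},
\[
\E\bar f_{m+1}=(m+1)\sum_ic_i\langle g,\phi_i\rangle\phi_i,\qquad g(x)=\E\frac{r(x)}{\sigma^2+v(x)} .
\]
Since $\|g\|_P\le\sqrt\cR/\sigma^2$, the part of this sum orthogonal to $V$ has norm at most $\sqrt\cR$.
\end{proof}

\textbf{Proof of (a).} The hypothesis always holds for $\kappa=1$. Indeed, the volume of $\Omega\triangle(\Omega+z)$ is subadditive in $z$. If it were $o(|z|)$, it would vanish for all $z$, which is impossible for a bounded nonempty open set.

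Put $s=1+\kappa/2$, so that $1<s<2$. Suppose that $\cR_m^*(x^{(j)})=o(m^{-2s/(2s+d)})$ for every $j$. For a spectral prior, the space $V$ of Lemma \ref{lem:lower} is spanned by an initial segment of the eigenfunctions. So $x^{(j)}$ is within $o(m^{-s/(2s+d)})$ of the span of the first $o(m^{d/(2s+d)})$ of them. Comparison with the Dirichlet problem on a cube inside $\Omega$ gives $\cN(\Lambda)\ge c\Lambda^{d/2}$. If $\mathcal P_\Lambda$ is the projection on $E_\Lambda$, it follows that $\|(I-\mathcal P_\Lambda)x^{(j)}\|=o(\Lambda^{-s/2})$. Summing over dyadic ranges of eigenvalues, and using $1<s<2$, we get
\[
\|L\mathcal P_\Lambda x^{(j)}\|=o(\Lambda^{1-s/2}),\qquad\|L^{1/2}(I-\mathcal P_\Lambda)x^{(j)}\|=o(\Lambda^{(1-s)/2}).
\]

Let $g\in L^2(\R^d)$ have Fourier transform supported in $\{|\omega|\le\sqrt\Lambda\}$. Its restriction to $\Omega$ lies in $H^1(\Omega)$, and $\|\nabla g\|_{L^2(\R^d)}\le\sqrt\Lambda\,\|g\|_{L^2(\R^d)}$. Splitting $x^{(j)}$ by $\mathcal P_\Lambda$ gives, uniformly in $g$,
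\[
\Big|\int_\Omega\partial_jg\,dx\Big|=\operatorname{vol}(\Omega)\,|\langle\nabla x^{(j)},\nabla g\rangle|\le o(\Lambda^{1-s/2})\|g\|_{L^2(\R^d)} .
\]
Choose $\hat g(\omega)=-i\omega_j\hat1_\Omega(\omega)1\{|\omega|\le\sqrt\Lambda\}$. The left side is then $\|g\|^2_{L^2(\R^d)}$. Put $\varrho=\sqrt\Lambda$ and sum over $j$. This gives the first of the following bounds, and the second follows from it by dyadic summation:
\[
\int_{|\omega|\le\varrho}|\omega|^2|\hat1_\Omega|^2\,d\omega=o(\varrho^{2-\kappa}),\qquad\int_{|\omega|>\varrho}|\hat1_\Omega|^2\,d\omega=o(\varrho^{-\kappa}).
\]
By Plancherel's theorem, the volume of $\Omega\triangle(\Omega+z)$ is a constant times $\int|e^{iz\cdot\omega}-1|^2|\hat1_\Omega|^2d\omega$. Taking $\varrho=1/|z|$ shows that it is $o(|z|^\kappa)$, a contradiction. \qed

\textbf{Proof of (b).} Let $\cR=\sup_s\cR_m(\Pi,f_s)$. We may assume $\cR\le1$. Apply Lemma \ref{lem:lower} to the Karhunen--Lo\`eve expansion of $\Pi$. It gives a space $V$, independent of $s$, with $p=\dim V\le Cm\cR$ and $\dist(f_s,V)^2\le C\cR$ for all $s$.

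Divide $[1/4,3/4]$ into $2p+2$ equal intervals. The corresponding increments of $s\mapsto f_s$ are orthogonal, and each has squared norm $c/(p+1)$. Their squared distances to a space of dimension $p$ therefore sum to at least $(p+2)c/(p+1)\ge c$. Thus $(p+1)\cR\ge c'$. This gives $(m\cR+1)\cR\ge c''$, and the claim follows. \qed

\section{Proof of Theorem \ref{thm:graph}}

For every point cloud, $1\le q\le N$ and $N^{-2}\le\pi\le1$. We write $\|\cdot\|_\pi$ for the norm of $\ell^2(\pi)$. The first two lemmas are deterministic.

\begin{lemma}\label{lem:graphapprox}
Let $\epsilon\ge1/N$, $1\le\Lambda\le1/(4\epsilon^2)$ and $6\epsilon\sqrt{\log N}\le\delta$. For $f\in\mathcal F^\beta(S,\delta)$, there are $u_\alpha\in E_\Lambda$, $|\alpha|\le\lceil\beta\rceil-1$, with $\|u_\alpha\|_\pi^2\le NB^2$ and
\[
\max_x\Big|f(x)-\sum_\alpha x^\alpha u_\alpha(x)\Big|\le C\big(\Lambda^{-1}\log^3N\big)^{\beta/2}+C/N .
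\]
The maximum is over the vertices.
\end{lemma}

\begin{proof}
Put $r=6\epsilon\sqrt{\log N}$ and $\ell=\lceil3\log N/(\epsilon^2\Lambda)\rceil$. Then $\ell\le4\log N/(\epsilon^2\Lambda)\le4N^2\log N$. Let $A'$ be the chain that stays in place whenever $A$ would jump farther than $r$. It is also reversible for $\pi$. Such a jump has probability at most $N^3e^{-r^2/4\epsilon^2}=N^{-6}$. So the two chains can be coupled to agree for $\ell$ steps, except with probability $C/N$.

The Varopoulos--Carne inequality \cite{carne} for reversible chains states that
\[
A'^\ell(x,z)\le2\sqrt{\pi(z)/\pi(x)}\,e^{-j^2/2\ell},
\]
where $j$ is the least number of steps of $A'$ that lead from $x$ to $z$. The vertices with $j>\sqrt{6\ell\log N}$ thus receive mass at most $2/N$. Also $\rho_\delta(x,z)\le rj$, because $r\le\delta$. Hence, outside a set of $A^\ell(x,\cdot)$-mass $C/N$, we have $\rho_\delta(x,z)^2\le C\Lambda^{-1}\log^3N$. Since $|Q_z(x)-f(x)|\le C$ for all $x$ and $z$,
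\[
\Big|\sum_zA^\ell(x,z)Q_z(x)-f(x)\Big|\le C(\Lambda^{-1}\log^3N)^{\beta/2}+C/N .
\]

Write $Q_z(x)=\sum_\alpha c_\alpha(z)x^\alpha$. The sum over $z$ above is $\sum_\alpha x^\alpha A^\ell c_\alpha(x)$, and $\|c_\alpha\|_\pi\le B\sqrt N$. Let $u_\alpha$ be the $\ell^2(\pi)$ projection of $A^\ell c_\alpha$ on $E_\Lambda$. On the orthogonal complement of $E_\Lambda$, the norm of $A^\ell$ is at most $e^{-\ell\epsilon^2\Lambda}\le N^{-3}$. Since $\max|u|\le N\|u\|_\pi$ for every $u$, we obtain $\max|A^\ell c_\alpha-u_\alpha|\le B/N$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\epsilon^2\Lambda\le1/4$. Let $\mathcal B$ be a union of $M$ disjoint groups of vertices, each of diameter at most $\epsilon/\sqrt{\log N}$. Then $\|1_{\mathcal B}u\|_\pi\le\frac12\|u\|_\pi$ on a subspace of $E_\Lambda$ of codimension at most $CM$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be in one group. If $|x-z|\le3\epsilon\sqrt{\log N}$, then $G(x',z)\le e^{3/2}G(x,z)$. Otherwise $G(x',z)\le1/N$. So $q(x')\le(e^{3/2}+1)q(x)$. If the group has $g$ elements, it follows that $\pi(x)\ge cg/q(x)^2$, and so $A(x,x)\le C/g$.

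The positive semidefinite operator $1_{\mathcal B}A1_{\mathcal B}$ therefore has trace at most $CM$. It has at most $16CM$ eigenvalues above $1/16$, and their eigenvectors are supported in $\mathcal B$. Let $u\in E_\Lambda$ be orthogonal to these eigenvectors, and put $w=1_{\mathcal B}u$. Then $\langle w,Aw\rangle_\pi\le\|w\|_\pi^2/16$. Since $0\le A\le I$,
\[
\|w\|_\pi^2=\langle w,Au\rangle_\pi+\langle w,(I-A)u\rangle_\pi\le\big(\tfrac14+\epsilon^2\Lambda\big)\|w\|_\pi\|u\|_\pi .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Under Assumption \ref{as:pieces}, there are constants $C_0,c_0,C>0$ with the following property. Let $\epsilon$ be a power of $2$ with $N\epsilon^d\ge C_0\log N$, and let $1\le\Lambda\le c_0\epsilon^{-2}$. Then $\cN(\Lambda)\le C(\Lambda^{d/2}+\log^dN)$ with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Assign each input to the component $P_j$ from which it was drawn. Cut each parameter cube into dyadic cells of side $\epsilon$, and put $n_j=N\epsilon^{d_j}$. For large $C_0$, Chernoff's bound shows that, with probability at least $1-1/N$, every cell of piece $j$ holds between $cn_j$ and $Cn_j$ of the inputs assigned to that piece. We work on this event.

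By the bi-Lipschitz property, the sum of $\exp(-\dist(x,\text{cell})^2/4\epsilon^2)$ over the images of all cells is at most $C$. For $x$ assigned to piece $j$, its own cell gives $q(x)\ge cn_j$. Summing cell by cell, we get $\sum_{x'}G(x,x')/q(x')\le C$, and hence
\begin{equation}\label{pi}
\pi(x)\le C/n_j .
\end{equation}
Let $r_0=2\Gamma\epsilon\sqrt{\log N}$. If also $\dist(x,Z)\ge r_0$, the pieces of lower dimension contribute at most $1$ to $q(x)$, and the other pieces at most $Cn_j$. Therefore
\begin{equation}\label{W}
W(x,x')\ge c/n_j^2
\end{equation}
for any two such points in the same cell or in adjacent cells of piece $j$.

Let $h$ be a power of $2$ comparable to $c_1\Lambda^{-1/2}$, where $c_1$ is a small constant chosen below. For small $c_0$ we have $h\ge\epsilon$. Call a dyadic cube \emph{good} if its image is at distance at least $r_0$ from $Z$. Start with the cubes of side $h$, and keep subdividing those that are not good, down to side $\epsilon$. At side $s$, at most $C(1+r_0/s)^d$ cubes are not good. We therefore end with at most $C(h^{-d}+\log^dN)$ good cubes, and at most $C\log^{d/2}N$ remaining cells. The set $\mathcal B$ of inputs in the remaining cells splits into at most $C\log^dN$ groups as in Lemma \ref{lem:trace}.

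Let $\mathcal Q$ be the set of inputs in a good cube of piece $j$, and suppose that $\sum_{\mathcal Q}u=0$. Split $\sum_{\mathcal Q}u^2$ into the variation within cells and the variation of the cell means. Apply the Poincar\'e inequality on a grid of side at most $h/\epsilon$ to the cell means. Bound the differences of adjacent means by Jensen's inequality. This gives
\[
\sum_{\mathcal Q}u^2\le\frac{C}{n_j}\Big(\frac h\epsilon\Big)^2\sum_{x\sim x'}(u(x)-u(x'))^2,
\]
where $x\sim x'$ runs over pairs in $\mathcal Q$ from equal or adjacent cells.

Now let $u\in E_\Lambda$ have sum zero on every good cube. By \eqref{pi} and \eqref{W},
\[
\|u-1_{\mathcal B}u\|_\pi^2\le C\Big(\frac h\epsilon\Big)^2\sum_{x,x'}W(x,x')(u(x)-u(x'))^2\le2Ch^2\Lambda\|u\|_\pi^2\le\tfrac14\|u\|_\pi^2
\]
for small $c_1$. If $u$ also lies in the subspace of Lemma \ref{lem:trace}, then $\|u\|_\pi^2\le\frac12\|u\|_\pi^2$, so $u=0$. Hence $\dim E_\Lambda$ is at most the number of linear conditions imposed.
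\end{proof}

\textbf{Proof of the theorem.} Since $\widehat\cR_m\le4B^2$, we may assume that $\gamma\le1$ and that $N$ is large. Put $\Lambda=\gamma^{-2}\log^3N$.

In case (i), let $\epsilon$ be the least power of $2$ with $N\epsilon^d\ge C_0\log N$. Since $\gamma\ge N^{-1/(2\beta+d)}$, we have $\epsilon^2\Lambda\to0$ as $N\to\infty$. Also $6\epsilon\sqrt{\log N}\le N^{-1/d}\log^2N\le\delta$. So Lemmas \ref{lem:graphapprox} and \ref{lem:count} apply.

In case (ii), let $\epsilon$ be a power of $2$ with $1/16\le\epsilon^2\Lambda\le1/4$. Then $\epsilon\ge1/N$ and $6\epsilon\sqrt{\log N}\le3\gamma/\log N\le\delta$, so Lemma \ref{lem:graphapprox} applies. Lemma \ref{lem:trace}, with $\mathcal B$ the set of all vertices, gives $\cN(\Lambda)\le C(\sqrt{\log N}/\epsilon)^d$.

In both cases, with probability at least $1-1/N$,
\[
K:=\cN(\Lambda)\le C(\Lambda\log N)^{d/2}=C\gamma^{-d}\log^{2d}N .
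\]
The complementary event contributes at most $4B^2/N\le C\gamma^{2\beta}$ to the risk. Condition on a randomly ordered list of vertices for which the bound holds. The priors are then fixed, and the labelled inputs are a sample without replacement from the list.

Take $k=\lceil\beta\rceil-1$, and powers of $2$ with $t\in[1/(2\Lambda),1/\Lambda]$ and $a\in[N^2,2N^2]$. Then $\theta\in\Theta$, $p_\theta\le CK$, and $\tau_\theta\le CN^3$ for the uniform measure on the vertices. The $\phi_i$ are orthogonal in $\ell^2(\pi)$, and $\|\phi_i\|_\pi^2\ge1/N$. So the approximation in Lemma \ref{lem:graphapprox} equals $g_b$ for some $b$ with
\[
|b|^2\le\frac{eN}a\sum_\alpha\|u_\alpha\|_\pi^2\le C,\qquad\max_x|g_b(x)-f_0(x)|\le C\gamma^\beta .
\]
Lemma \ref{lem:select} now bounds the conditional risk by
\[
C\Big(\gamma^{2\beta}+\frac{\gamma^{-d}\log^{2d+1}N}m\Big)=2C\gamma^{2\beta}.
\]
This completes the proof. \qed

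\end{document}
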